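# Convex Optimization with an Optimal Number of Projections: General Norms and a Cube-Root Law for Linear Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many Euclidean projections are needed to minimize a convex function over a convex set that cannot be accessed in any other way. The answer is governed by two effective dimensions. One measures the set known to contain the minimizer, at a scale $s$. The other measures the set containing the subgradients, at a scale $t$. For accuracy $\epsilon$, the two are balanced subject to $st=\epsilon$.

A deterministic method, centroid splitting, attains a bound of this form in every convex geometry. A lower bound for randomized algorithms matches it, up to logarithms, for every pair of unconditional or unitarily invariant norms. In $\ell_1$ and $\ell_\infty$ geometry the complexity is $\widetilde\Theta(\min\{d,\,d^{1/3}\epsilon^{-2/3}\})$, where the best known splitting method needs $\sqrt d/\epsilon$ projections.

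For strongly convex linear prediction from $T$ examples, $\Theta(T^{1/3})$ projections are necessary and sufficient for the optimal $O(1/T)$ rate in high dimension. This result has no logarithmic gap and needs no regularity of the constraint.

## 1 INTRODUCTION

When the feasible set is complicated, a projected gradient method spends most of its time projecting. Chen, Yang, Lin, Zhang and Chang [5] showed that $T$ stochastic gradient steps can reach the optimal strongly convex rate with $\log T$ projections. Their method, however, evaluates a constraint function and its subgradient at every step. If that function is the distance to the feasible set, each evaluation is itself a projection. The underlying question is therefore how often the feasible set must be consulted at all.

We consider the problem

$$\min_{x\in\mathcal D}\;F(x)=f(x)+\frac\beta2\|x\|^2,\tag{1}$$

where $f:\mathbb R^d\to\mathbb R$ is convex, $\beta\ge0$, $\|\cdot\|$ is the Euclidean norm, and $\mathcal D$ is nonempty, closed and convex. The algorithm knows $f$. It learns about $\mathcal D$ only through the projection $\mathcal P_{\mathcal D}[z]=\arg\min_{x\in\mathcal D}\|x-z\|$.

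The MOPES method [24] reaches accuracy $\epsilon$ with $O(GR/\epsilon)$ projections, where $G$ and $R$ bound the Euclidean norms of the subgradients and of a minimizer. Two radii say little about a problem. They do not record that the minimizer is nearly sparse, that $f$ is Lipschitz in another norm, or that $f$ is the risk of a linear predictor.

This paper determines the effect of such structure. Theorem 1 bounds the number of projections by metric entropies in an arbitrary convex geometry. Theorem 2 is a lower bound for all randomized algorithms. Theorem 3 shows that the two agree, up to logarithms, for all unconditional and unitarily invariant norms.

The table gives special cases for unit balls and $\epsilon\le1$. The last column is capped at $d$, and it is unchanged if the first two columns are exchanged.

| Minimizer | Subgradients | MOPES | Optimal, up to logarithms |
|---|---|---|---|
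| $\ell_2$ | $\ell_2$ | $1/\epsilon$ | $1/\epsilon$ |
| $\ell_1$ | $\ell_2$ | $1/\epsilon$ | $\epsilon^{-2/3}$ |
| $\ell_1$ | $\ell_1$ | $1/\epsilon$ | $\epsilon^{-1/2}$ |
| $\ell_1$ | $\ell_\infty$ | $\sqrt d/\epsilon$ | $d^{1/3}\epsilon^{-2/3}$ |
| $\ell_p$, with $\alpha=\lvert 1/p-1/2\rvert$ | dual of $\ell_p$ | $d^\alpha/\epsilon$ | $(d^\alpha/\epsilon)^{1/(1+\alpha)}$ |
| trace norm, $m\times m$ | operator norm | $\sqrt m/\epsilon$ | $\min\{\sqrt m/\epsilon,\,(m/\epsilon)^{2/3}\}$ |

We then return to stochastic strongly convex optimization. For linear predictors with a Lipschitz loss, Theorem 4 shows that the optimal rate costs $\Theta(T^{1/3})$ projections. This class includes support vector machines and large margin metric learning.

## 2 RELATED WORK

The starting point of this paper is Epro-SGD [5], which builds on the one-projection method of Mahdavi et al. [16] and was extended in [27]. These methods penalize a constraint function that satisfies an error bound. Our setting differs in two ways: (i) we assume neither a constraint function nor an error bound; (ii) we count every access to $\mathcal D$. For smooth strongly convex objectives, Zhang et al. [28] use $O(\kappa\log T)$ projections, where $\kappa$ is the condition number.

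The closest work is MOPES, by Thekumparampil et al. [24]. They ask whether $O(GR/\epsilon)$ projections can be reduced, list the lower bound as open, and note that their analysis is confined to the Euclidean norm. We keep the Euclidean projection oracle and let the norms vary. MOPES also controls the number of stochastic gradients, which we do not. Lower bounds for related oracles appear in [26], for proximal maps, and in [8], for sparse projections.

Cube-root rates are known for linear problems. They occur for conjugate gradients under a trace bound [1, 22] and for matrix games [10, 11]. Our upper bounds hold for arbitrary convex sets, whose projections are nonlinear. Guzmán [9] raised the question of mismatched norms for gradient oracles.

Our algorithm combines Douglas–Rachford splitting [13], the center-of-gravity method [12] and accuracy certificates [20]. Weighted centroids and thickened bodies have served as potentials in [4, 14]. The total mass of our weight is the Wills functional [17, 25], whose relation to entropy is studied in [19]. Lemma 3 is in the spirit of the geometric lemma of Milman and Szarek [18]. The lower bound uses rotational invariance of the unexplored part of a random instance, as in [3]; see [6] for recent matrix-vector lower bounds.

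## 3 CENTROID SPLITTING ALGORITHM

This section first shows that one projection yields a cut of guaranteed depth. We then bound the number of such cuts and show that the bound is optimal.

### 3.1 SETUP AND BACKGROUND

The algorithm is given compact convex sets $\mathcal X,\mathcal Y\subset\mathbb R^d$, neither a single point. They are contained in Euclidean balls of radii $R_{\mathcal X}$ and $R_{\mathcal Y}$. We make two assumptions.

- **A1.** $\partial f(x)\subseteq\mathcal Y$ for every $x$.
- **A2.** Some minimizer $x_*$ of Eq. (1) lies in $\mathcal X$.

**Remarks** If $\mathcal Y$ is the dual unit ball of a norm, A1 says that $f$ is 1-Lipschitz in that norm. A2 restricts only the minimizer, so $\mathcal D$ may be unbounded or have empty interior.

For $\beta=0$, let $N_*(\epsilon)$ be the least number of projections with which a randomized algorithm solves every such instance. To solve an instance is to return, with probability at least $2/3$, a point $x\in\mathcal D$ with $F(x)-F(x_*)\le\epsilon$.

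Write $\mathcal B$ for the Euclidean unit ball, $\gamma$ for a standard Gaussian vector, and $c,C$ for positive absolute constants. For a compact set $\mathcal C$, let $M(\mathcal C,r)$ be the least number of Euclidean balls of radius $r$ that cover it. Define

$$\omega(\mathcal C)=\mathrm E\max_{z\in\mathcal C}\langle\gamma,z\rangle,\qquad H_{\mathcal C}(s)=\inf_{r>0}\Big\{\ln M(\mathcal C,r)+\frac{r^2}{s^2}\Big\},$$

$$\pi_{\mathcal C,s}(z)=(2\pi s^2)^{-d/2}\exp\Big(-\frac{\operatorname{dist}(z,\mathcal C)^2}{2s^2}\Big),\qquad W_s(\mathcal C)=\int\pi_{\mathcal C,s}(z)\,dz .$$

We use three classical facts.

- **F1** (Grünbaum's inequality for log-concave measures [15]). A closed half-space containing the centroid of an integrable log-concave density carries at least $1/e$ of its mass.
- **F2** (Šidák [21]). For unit vectors $u_1,\dots,u_N$, we have $\Pr(\max_k|\langle u_k,\gamma\rangle|\le2)\ge\Pr(|\gamma_1|\le2)^N\ge0.954^N$.
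- **F3** (McMullen [17]; see also [25]). For compact convex $\mathcal C$, we have $\ln W_s(\mathcal C)\le\omega(\mathcal C)/s$.

Let $f^*$ be the conjugate of $f$. For $x\in\mathcal D$ put

$$L(x,y)=\frac\beta2\|x\|^2+\langle y,x\rangle-f^*(y).$$

Then $L(x,y)\le F(x)$, with equality when $y\in\partial f(x)$. Given a point $z$ and a step size $\lambda>0$, a splitting step computes

$$w=\arg\min_u\Big\{f(u)+\frac{\|u-z\|^2}{2\lambda}\Big\},\qquad g=\frac{z-w}\lambda,\qquad x=\mathcal P_{\mathcal D}\Big[\frac{w-\lambda g}{1+\lambda\beta}\Big],\qquad r=w-x.\tag{2}$$

The step defines the affine function $q(v)=\langle r,\,z-r-v\rangle/\lambda$.

**Lemma 1.** *For all $x'\in\mathcal D$ and $y\in\mathbb R^d$,*

$$L(x,y)-L(x',g)\le q(x'+\lambda y).$$

*Moreover, if $q(v)>\epsilon>0$, then $r\ne0$ and $\langle r/\|r\|,\,z-v\rangle\ge2\sqrt{\lambda\epsilon}$.*

*Proof.* The point $x$ minimizes $\frac\beta2\|\cdot\|^2+\frac1{2\lambda}\|\cdot-(w-\lambda g)\|^2$ over $\mathcal D$. Its optimality condition gives

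$$\frac\beta2\|x\|^2-\frac\beta2\|x'\|^2\le\langle r/\lambda-g,\;x-x'\rangle.$$

Since $g\in\partial f(w)$, we also have $f^*(g)-f^*(y)\le\langle w,g-y\rangle$. Therefore

$$\begin{aligned}L(x,y)-L(x',g)&\le\langle r/\lambda-g,x-x'\rangle+\langle y,x\rangle-\langle g,x'\rangle+\langle w,g-y\rangle\\&=\langle r,\;x+\lambda g-x'-\lambda y\rangle/\lambda .\end{aligned}$$

The first claim follows because $x+\lambda g=z-r$. If $q(v)>\epsilon$, then $r\neq0$ and $\langle r,z-v\rangle>\lambda\epsilon+\|r\|^2\ge2\sqrt{\lambda\epsilon}\,\|r\|$. ∎

### 3.2 MAIN ALGORITHM

The depth $2\sqrt{\lambda\epsilon}$ in Lemma 1 involves neither a Lipschitz constant nor a diameter. Algorithm 1 exploits it with a cutting-plane method in the variable $z$. It weights space by a Gaussian halo around a convex set $\mathcal C$ that approximates $\mathcal X+\lambda\mathcal Y$.

---

**Algorithm 1** Centroid Splitting

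1. **Input:** scales $s,t>0$ with $st=\epsilon$, and a compact convex set $\mathcal C$.
2. **Initialization:** $\lambda=s/t$, $\;\mathcal Z=\mathcal X+\lambda\mathcal Y$, $\;\mathcal Q_1=\mathbb R^d$, and $N=\lfloor5B/2\rfloor+1$, where
$$B=\ln W_s(\mathcal C)+\max_{v\in\mathcal Z}\frac{\operatorname{dist}(v,\mathcal C)^2}{2s^2}.$$
3. **For** $k=1,\dots,N$:
   - Let $z_k$ be the centroid of $\pi_{\mathcal C,s}$ restricted to $\mathcal Q_k$.
   - Apply Eq. (2) at $z_k$ to obtain $x_k,g_k,r_k,q_k$.
   - Set $\mathcal Q_{k+1}=\{z\in\mathcal Q_k:\langle r_k,z-z_k\rangle\le0\}$.
4. Find a probability vector $\alpha$ minimizing $\max_{v\in\mathcal Z}\sum_k\alpha_kq_k(v)$.
5. **Output:** $\bar x=\sum_k\alpha_kx_k$ and $\bar g=\sum_k\alpha_kg_k$.

---

**Lemma 2.** *Algorithm 1 makes $N$ projections. Its output satisfies $\bar x\in\mathcal D$ and*

$$L(\bar x,y)-L(x,\bar g)\le\epsilon\qquad\text{for all }x\in\mathcal X\cap\mathcal D,\ y\in\mathcal Y.\tag{3}$$

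*Under A1 and A2, it follows that $F(\bar x)-F(x_*)\le\epsilon$.*

*Proof.* Suppose some $v\in\mathcal Z$ has $q_k(v)>\epsilon$ for every $k$. Put $u_k=r_k/\|r_k\|$. Since $\sqrt{\lambda\epsilon}=s$, Lemma 1 gives $\langle u_k,z_k-v\rangle\ge2s$. Hence $\mathcal Q_{N+1}$ contains $v+\mathcal A$, where

$$\mathcal A=\{z:|\langle u_k,z\rangle|\le2s\text{ for all }k\}.$$

Let $v_0$ be the point of $\mathcal C$ nearest to $v$, and put $a=v-v_0$. The function $\pi_{\mathcal C,s}$ dominates the density of $v_0+s\gamma$. The mass of $\mathcal Q_{N+1}$ is therefore at least

$$\Pr(s\gamma\in a+\mathcal A)=e^{-\|a\|^2/(2s^2)}\,\mathrm E\big[\cosh(\langle a,\gamma\rangle/s)\,\mathbf 1\{s\gamma\in\mathcal A\}\big]\ge e^{-\|a\|^2/(2s^2)}\,0.954^N.$$

The equality uses $\mathcal A=-\mathcal A$, and the inequality uses F2.

The restriction of $\pi_{\mathcal C,s}$ to each $\mathcal Q_k$ is log-concave. By F1, the mass of $\mathcal Q_{N+1}$ is at most $(1-1/e)^NW_s(\mathcal C)$. As $\ln(0.954/(1-1/e))>2/5$, the two bounds give $2N/5\le B$. This contradicts the choice of $N$.

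Thus $\max_{v\in\mathcal Z}\min_kq_k(v)\le\epsilon$. By the minimax theorem, the weights of step 4 satisfy $\sum_k\alpha_kq_k\le\epsilon$ on $\mathcal Z$. Since $L$ is convex–concave, averaging Lemma 1 with these weights gives Eq. (3). The point $\bar x$ is a convex combination of feasible points. For the last claim, take $x=x_*$ and $y\in\partial f(\bar x)$. ∎

It remains to choose $\mathcal C$. A finite net of $\mathcal Z$ has small mass, but F1 requires convexity. The next lemma shows that passing to the convex hull costs only a logarithm.

**Lemma 3.** *Let $\mathcal Z$ be a compact convex set contained in a ball of radius $R\ge s$, and let $J=\lceil\log_2(dR^2/s^2)\rceil$. For every $r>0$ there is a compact convex set $\mathcal C$ for which*

$$B\le(J+1)\big(\ln M(\mathcal Z,r)+r^2/s^2\big)+1 .$$

*Proof.* Write $M=M(\mathcal Z,r)$. Projecting the centers of an optimal cover onto $\mathcal Z$ gives an $r$-net $\mathcal S\subseteq\mathcal Z$ with at most $M$ points. Take $\mathcal C=\operatorname{conv}\mathcal S$.

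For $a,b\in\mathcal S$, the midpoint $(a+b)/2$ lies in $\mathcal Z$, so it is within distance $r$ of some $m(a,b)\in\mathcal S$. Let $\mathcal T$ be the convex hull of the vectors $(a+b)/2-m(a,b)$. There are at most $M^2$ of them, each of norm at most $r$. Hence $\omega(\mathcal T)\le2r\sqrt{\ln M}$.

We claim that every average of $2^j$ points of $\mathcal S$, with repetitions allowed, lies in $\mathcal S+j\mathcal T$. This is clear for $j=0$. For the inductive step, take $a,b\in\mathcal S$ and $e,e'\in j\mathcal T$. Then

$$\frac{(a+e)+(b+e')}2=m(a,b)+\Big(\frac{a+b}2-m(a,b)\Big)+\frac{e+e'}2\in\mathcal S+(j+1)\mathcal T .$$

Each point of $\mathcal C$ is the mean of a distribution on $\mathcal S$. An average of $2^J$ independent samples from it has mean squared error at most $R^2/2^J\le s^2/d$. Therefore

$$\mathcal C\subseteq\mathcal S+J\mathcal T+(s/\sqrt d)\,\mathcal B .$$

The functional $W_s$ is monotone, translation invariant, and subadditive under unions. Applying F3 to each of the at most $M$ translates gives

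$$\ln W_s(\mathcal C)\le\ln M+\frac{2Jr\sqrt{\ln M}}s+1\le\ln M+J\Big(\ln M+\frac{r^2}{s^2}\Big)+1 .$$

Finally, $\operatorname{dist}(v,\mathcal C)\le r$ for all $v\in\mathcal Z$. ∎

We can now state the main upper bound. Let $\Lambda=\ln(2dR_{\mathcal X}R_{\mathcal Y}/\epsilon)$.

**Theorem 1.** *The inputs of Algorithm 1 can be chosen so that the conclusions of Lemma 2 hold with any one of the following bounds:*

$$N\le C\Lambda\Big(1+\inf_{st=\epsilon}\big[H_{\mathcal X}(s)+H_{\mathcal Y}(t)\big]\Big)\qquad\text{for }\epsilon\le R_{\mathcal X}R_{\mathcal Y},\tag{4}$$

$$N\le1+4\big(R_{\mathcal X}\,\omega(\mathcal Y)/\epsilon\big)^{2/3},\tag{5}$$

$$N\le1+5\big(\omega(\mathcal X)\,\omega(\mathcal Y)/\epsilon\big)^{1/2}.\tag{6}$$

*Proof.* For Eq. (4), fix $s,t$ with $st=\epsilon$. Note that $H_{\mathcal X}(s)$ is nonincreasing and at most $R_{\mathcal X}^2/s^2$, and likewise for $\mathcal Y$. If $s>R_{\mathcal X}$, replace $(s,t)$ by $(R_{\mathcal X},\epsilon/R_{\mathcal X})$. This raises $H_{\mathcal X}(s)+H_{\mathcal Y}(t)$ by at most 1. Treat $t>R_{\mathcal Y}$ symmetrically. We may thus assume

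$$1\le R_{\mathcal X}/s,\ R_{\mathcal Y}/t\le R_{\mathcal X}R_{\mathcal Y}/\epsilon.\tag{7}$$

The set $\mathcal Z$ lies in a ball of radius $s(R_{\mathcal X}/s+R_{\mathcal Y}/t)$, so $J=O(\Lambda)$ in Lemma 3. Also $M(\mathcal Z,r+\lambda r')\le M(\mathcal X,r)M(\mathcal Y,r')$, which gives $H_{\mathcal Z}(s)\le2H_{\mathcal X}(s)+2H_{\mathcal Y}(t)$. Lemma 3 now yields Eq. (4).

For Eq. (5), take $\mathcal C=x_0+\lambda\mathcal Y$, where $x_0$ is the center of the ball containing $\mathcal X$. By F3,

$$B\le\frac{\omega(\mathcal Y)}t+\frac{R_{\mathcal X}^2t^2}{2\epsilon^2}.$$

The choice $t^3=\omega(\mathcal Y)\epsilon^2/R_{\mathcal X}^2$ gives $B\le\frac32(R_{\mathcal X}\omega(\mathcal Y)/\epsilon)^{2/3}$.

For Eq. (6), take $\mathcal C=\mathcal Z$. Then $B\le\omega(\mathcal X)/s+\omega(\mathcal Y)/t$, and we make the two terms equal. ∎

**Remark** First, Eq. (4) is never worse than the MOPES bound by more than a factor $O(\Lambda)$. Second, Eqs. (5) and (6) contain neither logarithms nor the dimension. For example, if $f$ is a maximum of $n$ affine functions with slopes of norm at most $G$, one may take $\omega(\mathcal Y)\le G\sqrt{2\ln n}$.

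Third, Lemma 2 only needs each cut to retain a fixed fraction of the mass below $0.95$, with the constant $5/2$ adjusted accordingly. Centroids can therefore be approximated by sampling [2, 15]. We do not analyze running time.

### 3.3 A MATCHING LOWER BOUND

Now let $\beta=0$, and let $\mathcal X,\mathcal Y$ be the unit balls of norms $\|\cdot\|_{\mathcal X}$ and $\|\cdot\|_{\mathcal Y}$. Write $\gamma_E$ for a standard Gaussian vector in a subspace $E$. The proofs of the next two theorems are in the supplemental materials.

**Theorem 2.** *Let $N\ge0$ and $n=51(N+1)$. Suppose there are subspaces $E,E'$ of dimension at least $2n$ with*

$$\mathrm E\|\gamma_E\|_{\mathcal X}\le1/s,\qquad\mathrm E\|\gamma_{E'}\|_{\mathcal Y}\le1/t .$$

*Then there is an $n$-dimensional subspace $E_2$ such that $f(x)=\max_{y\in\mathcal Y\cap E_2}\langle y,x\rangle$ has the following property. For every randomized algorithm making at most $N$ projections, there is an affine subspace $\mathcal D$ such that:*

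1. *$\mathcal D\cap\mathcal X$ contains a point where $f=0$, so A1 and A2 hold;*
2. *the algorithm returns $x\in\mathcal D$ with $f(x)\le10^{-9}st$ with probability at most $1/8$.*

A norm is *unconditional* if it is invariant under sign changes of the coordinates in some orthonormal basis. A norm on $m\times m$ matrices, with $d=m^2$, is *unitarily invariant* if it depends only on the singular values $\sigma_j$. In these two cases, define the effective dimension by

$$\phi_{\mathcal X}(s)=\max_{x\in\mathcal X}\sum_{j=1}^d\min\{x_j^2/s^2,\,1\}\qquad\text{and}\qquad\phi_{\mathcal X}(s)=\max_{x\in\mathcal X}\sum_{j=1}^m\min\{\sigma_j(x)^2/s^2,\,m\},$$

respectively. The first quantity is familiar from minimax estimation [7].

**Theorem 3.** *Let each of the two norms be unconditional or unitarily invariant, not necessarily in the same basis. For $\epsilon\le R_{\mathcal X}R_{\mathcal Y}$, put*

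$$\Phi(\epsilon)=\min_{st=\epsilon}\max\{\phi_{\mathcal X}(s),\phi_{\mathcal Y}(t)\}.$$

*Then*

$$\frac{c\,\Phi(\epsilon)}{\ln(2d)}-1\;\le\;N_*(\epsilon)\;\le\;C\Lambda^2\big(\Phi(\epsilon)+1\big).$$

To evaluate $\Phi$, find the scales at which both effective dimensions are of order $n$, for $1\le n\le d$, and set their product to $\epsilon$.

- *Example 1:* for $\ell_p$ with $p\le2$, the scale is $n^{-1/p}$. This follows from $\min\{u^2,1\}\le|u|^p$ and a vector with $n$ equal nonzero entries.
- *Example 2:* for $\ell_p$ with $p\ge2$, the constant vector is extremal, and the scale is $d^{1/2-1/p}/\sqrt n$.
- *Example 3:* the same reasoning on singular values gives $\min\{1/\sqrt n,\sqrt m/n\}$ for the trace norm and $\sqrt{m/n}$ for the operator norm.

These examples yield the table of Section 1.

## 4 AN EXAMPLE OF LEARNING LINEAR PREDICTORS VIA CENTROID SPLITTING

Let $\beta>0$, and consider the stochastic strongly convex problem

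$$\min_{x\in\mathcal D}\;\mathcal R(x)=\mathrm E\,\ell(\langle a,x\rangle,b)+\frac\beta2\|x\|^2.\tag{8}$$

Here $\|a\|\le G$, and $\ell$ is convex and 1-Lipschitz in its first argument. Given $T\ge2$ independent examples $(a_i,b_i)$, let $f(x)=\frac1T\sum_i\ell(\langle a_i,x\rangle,b_i)$. Let $\hat x$ minimize the corresponding empirical objective $F$ of Eq. (1).

We use Theorem 1 of Sridharan, Shalev-Shwartz and Srebro [23]. With probability at least $1-\delta$, every $x\in\mathcal D$ satisfies

$$\mathcal R(x)-\min_{\mathcal D}\mathcal R\le2\big(F(x)-F(\hat x)\big)+\frac{CG^2\ln(2/\delta)}{\beta T}.\tag{9}$$

The subgradients of $f$ lie in $\mathcal Y_0=\{\frac1T\sum_i\theta_ia_i:|\theta_i|\le1\}$. In every dimension,

$$\omega(\mathcal Y_0)=\frac1T\sum_i\mathrm E|\langle\gamma,a_i\rangle|\le G.$$

A Euclidean ball of radius $G$, by contrast, has width of order $G\sqrt d$. Algorithm 2 exploits this difference in epochs of geometrically increasing accuracy, as in [5]. Write $\Sigma=\frac1T\sum_ia_ia_i^\top$.

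---

**Algorithm 2** Epoch Centroid Splitting

1. **Initialization:** $x^0=\mathcal P_{\mathcal D}[0]$, $\;g^0\in\partial f(x^0)$, and $\epsilon_j=2^{-j}G^2/(2\beta)$.
2. **For** $j=1,\dots,j^\dagger$:
   - Set $\mathcal X=x^{j-1}+2\sqrt{\epsilon_j/\beta}\;\mathcal B$.
   - Set $\mathcal Y=\mathcal Y_0$. In the smooth variant, where $\ell$ has a $\mu$-Lipschitz derivative, set instead $\mathcal Y=g^{j-1}+2\sqrt{\mu\epsilon_j}\;\Sigma^{1/2}\mathcal B$.
   - Obtain $(x^j,g^j)$ from Algorithm 1 at accuracy $\epsilon_j$, with the inputs used for Eq. (5).
3. **Output:** $x^{j^\dagger}$.

---

**Theorem 4.**

*(a) For every $\mathcal D$ and $d$, Algorithm 2 with $j^\dagger=\lceil\log_2T\rceil$ makes $O(T^{1/3})$ projections. Its output is feasible. Its excess risk is $O(G^2/(\beta T))$ in expectation and $O(G^2\ln(2/\delta)/(\beta T))$ with probability $1-\delta$.*

*(b) Suppose $\ell$ has a $\mu$-Lipschitz derivative, and let $\kappa=\mu G^2/\beta$. The same guarantees are attainable with $O((1+\kappa)^{1/3}\log T)$ projections.*

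*(c) Let $d\ge102(N+1)$. Every randomized algorithm that makes at most $N$ projections and returns a feasible point has expected excess risk at least $cG^2/(\beta(N+1)^3)$ on some instance of Eq. (8). This holds even if it knows the data distribution.*

In particular, the rate $O(G^2/(\beta T))$ requires $\Omega(T^{1/3})$ projections once $d$ is at least of order $T^{1/3}$.

*Proof.* (a) Since $x^0$ is the point of least norm in $\mathcal D$, we have $\|\hat x\|^2\ge\|x^0\|^2+\|\hat x-x^0\|^2$. Hence

$$F(x^0)-F(\hat x)\le F(x^0)-L(\hat x,g^0)\le G\|\hat x-x^0\|-\frac\beta2\|\hat x-x^0\|^2\le\epsilon_0.\tag{10}$$

Suppose $F(x^{j-1})-F(\hat x)\le\epsilon_{j-1}=2\epsilon_j$. Strong convexity places $\hat x$ in $\mathcal X$, so Lemma 2 gives $F(x^j)-F(\hat x)\le\epsilon_j$. By Eq. (5), epoch $j$ makes at most

$$1+4\Big(\frac{4G^2}{\beta\epsilon_j}\Big)^{1/3}=1+8\cdot2^{j/3}$$

projections. These counts sum to $O(T^{1/3})$, and $\epsilon_{j^\dagger}\le G^2/(2\beta T)$. Eq. (9) gives the high probability bound. Integrating its tail gives the bound in expectation.

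(b) By (a), we may assume $\kappa\le T$. Put $\hat y=\nabla f(\hat x)$ and

$$\Delta(x,g)=\big[L(x,\hat y)-L(\hat x,\hat y)\big]+\big[L(\hat x,\hat y)-L(\hat x,g)\big].$$

The point $\hat x$ minimizes $L(\cdot,\hat y)$ over $\mathcal D$, so the first bracket is at least $\frac\beta2\|x-\hat x\|^2$. Smoothness gives

$$f(\hat x+h)\le f(\hat x)+\langle\hat y,h\rangle+\frac\mu2h^\top\Sigma h.\tag{11}$$

The second bracket equals $f(\hat x)+f^*(g)-\langle g,\hat x\rangle$. By Eq. (11), it is at least $\langle g-\hat y,h\rangle-\frac\mu2h^\top\Sigma h$ for every $h$. Optimizing over the length of $h$ shows that $\Delta(x,g)\le\epsilon$ implies

$$\hat x\in x+\sqrt{2\epsilon/\beta}\;\mathcal B,\qquad\hat y\in g+\sqrt{2\mu\epsilon}\;\Sigma^{1/2}\mathcal B .$$

Eq. (10) gives $\Delta(x^0,g^0)\le\epsilon_0$. If $\Delta(x^{j-1},g^{j-1})\le2\epsilon_j$, then $(\hat x,\hat y)\in\mathcal X\times\mathcal Y$ in the smooth variant, and Eq. (3) gives $\Delta(x^j,g^j)\le\epsilon_j$.

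Since $\omega(\Sigma^{1/2}\mathcal B)\le\sqrt{\operatorname{tr}\Sigma}\le G$, Eq. (5) bounds each epoch by $1+4(16\kappa)^{1/3}$ projections. Finally, Eq. (11) gives

$$F(x)-F(\hat x)\le\Delta(x,g)+\frac{\mu G^2}2\|x-\hat x\|^2\le(1+\kappa)\Delta(x,g).$$

Thus $\lceil\log_2((1+\kappa)T)\rceil=O(\log T)$ epochs suffice.

(c) Let $n=51(N+1)$, and let $\theta$ be uniform on the unit sphere of $\mathbb R^n$. Put

$$\rho=G\,\mathrm E|\theta_1|\ge\frac G{\sqrt{2n}},\qquad R=\frac{10^{-9}\rho}{2\beta n}.$$

Apply Theorem 2 with $\mathcal X=R\mathcal B$, $\mathcal Y=\rho\mathcal B$, $s=R/\sqrt{2n}$ and $t=\rho/\sqrt{2n}$. Its threshold $10^{-9}st$ equals $\beta R^2$. Its objective is $\rho\|\mathcal P_{E_2}x\|=\mathrm E|\langle a,x\rangle|$, where $a$ is uniform on the sphere of radius $G$ in $E_2$. This is the risk of the absolute loss.

On the set $\mathcal D$ supplied by Theorem 2, we have $\min_{\mathcal D}\mathcal R\le\beta R^2/2$. With probability at least $7/8$, the output has $\mathcal R>\beta R^2$. The claim follows since $\beta R^2\ge cG^2/(\beta n^3)$. ∎

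**Remark** The linear structure is what produces the exponent $1/3$. Taking $\rho=G$ in the proof of (c) shows that a general $G$-Lipschitz $f$ requires $\Omega(\sqrt T)$ projections. In (b), $\kappa$ is the per-example condition number, which can exceed that of the averaged objective used in [28].

A decaying spectrum reduces the count further. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the eigenvalues of $\Sigma$. The ellipsoid $\Sigma^{1/2}\mathcal B$ contains $\mathcal Y_0$ and has $\phi(t)\le k+\sigma_{k+1}/t^2$ for every $k$. The upper bound of Theorem 3, which does not need full dimensionality, then gives $\widetilde O(1+k+\sqrt{T\sigma_{k+1}}/G)$ projections per epoch. For geometrically decaying eigenvalues, the total is polylogarithmic in $dT$.

Finally, consider the Frobenius-regularized large margin nearest neighbor problem studied in [5]. The variable is a matrix $A\succeq\tau I$. A triplet $(p_1,p_2,p_3)$ contributes a hinge loss of $\langle a,A\rangle$, where

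$$a=(p_1-p_2)(p_1-p_2)^\top-(p_1-p_3)(p_1-p_3)^\top.$$

The linear term of that objective is absorbed into the regularizer by shifting the origin. Theorem 4(a) therefore attains the optimal rate from $T$ sampled triplets with $O(T^{1/3})$ projections onto the cone. No subgradient of the constraint is evaluated.

## 5 CONCLUSIONS

We showed that the number of Euclidean projections needed for convex minimization is obtained by balancing a primal and a dual effective dimension. The upper bound holds in every convex geometry, and it is optimal up to logarithms for unconditional and unitarily invariant norms. For strongly convex linear prediction, the optimal rate costs $\Theta(T^{1/3})$ projections.

Two questions remain open. We have not determined the complexity for arbitrary norms. Also, our method uses centroids and proximal steps on the objective, and in Section 4 it revisits its $T$ examples. We do not know whether $O(T^{1/3})$ projections suffice with only $T$ stochastic gradient calls.

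## SUPPLEMENTAL MATERIALS

### Proof of Theorem 2

We compare random affine subspaces of dimensions $n$ and $n-1$. The first typically contains a zero of $f$ in $\mathcal X$, while $f$ is bounded away from zero on the second. A few projections cannot tell them apart.

Choose $n$-dimensional subspaces $E_1\subseteq E$ and $E_2\subseteq E'\cap E_1^\perp$. By Jensen's inequality, the two Gaussian bounds remain valid on $E_1$ and $E_2$. The function $f$ is nonnegative, vanishes on $E_1$, and has all its subgradients in $\mathcal Y$.

Draw independent uniform unit vectors $e_1\in E_1$ and $e_2\in E_2$. Set

$$\eta=s/30000,\qquad p=\eta(e_1+e_2),\qquad U=(E_1\oplus E_2)\cap p^\perp .$$

Then $\dim U=2n-1$. For $h\in\{n,n-1\}$, let $\Pr_h$ be the law under which $\mathcal D=p+K$, with $K$ a uniformly random $h$-dimensional subspace of $U$. We reveal $p$ to the algorithm. Since $\mathcal P_{\mathcal D}[z]=p+\mathcal P_Kz$, a projection is a query to the linear map $\mathcal P_K$.

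**Lemma 4.** *For any algorithm making $N+1$ queries, the laws of its transcript under $\Pr_n$ and $\Pr_{n-1}$ are within total variation distance $1/10$.*

*Proof.* Condition on $p$ and on the algorithm's random seed. Consider a uniform $h$-dimensional subspace $K$ of an $m$-dimensional space, with $0<h<m$, and a unit query $u$ in that space. Then

$$\mathcal P_Ku=\xi u+\sqrt{\xi(1-\xi)}\;u',\qquad\xi\sim\operatorname{Beta}\Big(\frac h2,\frac{m-h}2\Big),$$

where $u'\perp u$ is a unit vector. By invariance under orthogonal maps fixing $u$, the vector $u'$ is uniform and independent of $\xi$.

The answer determines $\mathcal P_K$ on $\operatorname{span}(u,u')$. Moreover, $K=\operatorname{span}(\mathcal P_Ku)\oplus K'$ with $K'\perp u,u'$. By invariance under orthogonal maps fixing $u$ and $u'$, the subspace $K'$ is conditionally uniform of dimension $h-1$ in the remaining space of dimension $m-2$.

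By linearity, we may assume that each new query is a unit vector in the remaining space. After $k\le N$ queries, put $a=(n-1-k)/2$. The next $\xi$ has law $\operatorname{Beta}(a+\frac12,a)$ under $\Pr_n$ and law $\operatorname{Beta}(a,a+\frac12)$ under $\Pr_{n-1}$. The next $u'$ has the same law under both.

The likelihood ratio is $\sqrt{\xi/(1-\xi)}$. With $\psi$ the digamma function, the conditional Kullback–Leibler divergence is

$$\frac{\psi(a+\frac12)-\psi(a)}2\le\frac{\psi(a+1)-\psi(a)}2=\frac1{n-1-k}\le\frac1{50(N+1)} .$$

By the chain rule, the total divergence is at most $1/50$. Pinsker's inequality gives the claim. ∎

**Lemma 5.** *Let $V$ be a uniformly random $(n-1)$-dimensional subspace of $U$, and fix $i\in\{1,2\}$. With probability at least $0.98$, there is a unit vector $v\in E_i\cap V^\perp$ with*

$$\langle v,e_i\rangle\ge\frac1{100\sqrt n}$$

*that also satisfies $\|v\|_{\mathcal X}\le150/(s\sqrt n)$ if $i=1$, or $\|v\|_{\mathcal Y}\le150/(t\sqrt n)$ if $i=2$.*

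*Proof.* Given $e_1$ and $e_2$, generate $V$ from $n-1$ independent standard Gaussian vectors in $U$. Their projections onto $E_i$ have covariance $A=I-\frac12e_ie_i^\top$. We can write these projections as $A^{1/2}\gamma^{(j)}$, with $\gamma^{(j)}$ independent standard Gaussian vectors in $E_i$.

Almost surely, $E_i\cap V^\perp$ is the line spanned by $A^{-1/2}\theta$. Here $\theta$ is the unit normal to the $\gamma^{(j)}$ in $E_i$, which is uniform up to sign. Let $v$ be the unit vector on this line with $\langle v,e_i\rangle>0$. Then

$$\langle v,e_i\rangle=\frac{\sqrt2\,|\langle\theta,e_i\rangle|}{\|A^{-1/2}\theta\|}\ge|\langle\theta,e_i\rangle| .$$

A coordinate of a uniform unit vector has density at most $\sqrt{n/(2\pi)}$. So the first bound fails with probability at most $0.01$.

The joint law of $(e_1,e_2,V)$ is invariant under orthogonal maps of $E_i$. Hence $v$ is unconditionally uniform on the unit sphere of $E_i$. For $i=1$,

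$$\mathrm E\|v\|_{\mathcal X}=\frac{\mathrm E\|\gamma_{E_1}\|_{\mathcal X}}{\mathrm E\|\gamma_{E_1}\|}\le\frac{\sqrt2}{s\sqrt n}.$$

By Markov's inequality, the second bound fails with probability at most $0.01$. The case $i=2$ is the same. ∎

*Proof of Theorem 2.* Under $\Pr_n$, apply Lemma 5 with $V=U\cap K^\perp$ and $i=1$. Put $x_*=2\eta v/\langle v,e_1\rangle\in E_1$. Then $\langle x_*,p\rangle=2\eta^2=\|p\|^2$, so $x_*-p\in U$. Also $x_*-p\perp V$. Hence $x_*\in\mathcal D$. Moreover $f(x_*)=0$ and

$$\|x_*\|_{\mathcal X}\le2\eta\cdot100\sqrt n\cdot\frac{150}{s\sqrt n}=1 .$$

Thus conclusion 1 holds with probability at least $0.98$ under $\Pr_n$.

Under $\Pr_{n-1}$, apply Lemma 5 with $V=K$ and $i=2$. With probability at least $0.98$, every $x\in\mathcal D$ satisfies

$$f(x)\ge\frac{\langle v,x\rangle}{\|v\|_{\mathcal Y}}=\frac{\eta\langle v,e_2\rangle}{\|v\|_{\mathcal Y}}\ge\frac{\eta t}{15000}>10^{-9}st .$$

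Let $\mathcal E$ be the event that the output $x$ lies in $\mathcal D$ and has $f(x)\le10^{-9}st$. We have just shown that $\Pr_{n-1}(\mathcal E)\le0.02$. One further projection, at $x$, decides whether $\mathcal E$ occurred. Lemma 4 therefore gives $\Pr_n(\mathcal E)\le0.12$.

Conditioned on conclusion 1, the probability of $\mathcal E$ is at most $0.12/0.98<1/8$. Some fixed $\mathcal D$ therefore satisfies both conclusions. ∎

### Proof of Theorem 3

**Lemma 6.** *Let $\mathcal X$ be the unit ball of an unconditional or unitarily invariant norm. Put $\phi=\phi_{\mathcal X}(s)$ and $b=3\sqrt{2\ln(2d)}$. Then:*

1. *$H_{\mathcal X}(s)\le C(\phi+1)\ln(2+dR_{\mathcal X}/s)$.*
2. *Some subspace $E$ of dimension $\lfloor\phi/2\rfloor$ satisfies $\mathrm E\|\gamma_E\|_{\mathcal X}\le b/s$.*

*Proof.* Write $R=R_{\mathcal X}$. By symmetry, $\mathcal X\subseteq R\mathcal B$.

*Part 1.* In the unconditional case, round each coordinate of $x\in\mathcal X$ toward zero to a multiple of $s$. The squared error is at most $\phi s^2$, and at most $\phi$ coordinates remain nonzero. There are at most $(1+2dR/s)^\phi$ possible results, which proves the bound.

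In the matrix case, at most $k=\lfloor\phi/m\rfloor$ singular values of $x\in\mathcal X$ exceed $s\sqrt m$. Deleting the others changes $x$ by at most $s\sqrt\phi$ in Frobenius norm. What remains has the form $PQ^\top$, with $P,Q\in\mathbb R^{m\times k}$, $\|P\|_F\le R$ and $\|Q\|_{\rm op}\le1$.

Cover the two factors, in their respective norms, at radii $s/2$ and $s/(2R)$. The volume bound gives at most $(1+4R/s)^{2mk}\le(1+4R/s)^{2\phi}$ products. They cover $\mathcal X$ at radius $s(\sqrt\phi+1)$.

*Part 2.* Let $x$ attain the maximum defining $\phi$, and let $\varepsilon_i$ be independent random signs. We first find pairwise orthogonal vectors $a_i$ with

$$\|a_i\|\le s,\qquad\sum_i\|a_i\|^2=\phi s^2,\qquad\mathrm E\Big\|\sum_i\varepsilon_ia_i\Big\|_{\mathcal X}\le3 .$$

In the unconditional case, let $a_j$ be $\min\{|x_j|,s\}$ times the $j$-th basis vector. Every signed sum then lies in $\mathcal X$.

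In the matrix case, let $a_{jl}$ have the single entry $\min\{\sigma_j(x)/\sqrt m,\,s\}$ in position $(j,l)$. The signed sum is $D\Xi/\sqrt m$, where $D=\operatorname{diag}(\min\{\sigma_j(x),s\sqrt m\})\in\mathcal X$ and $\Xi$ is a random sign matrix. Its norm is at most $\|\Xi\|_{\rm op}/\sqrt m$. By comparison with a Gaussian matrix, $\mathrm E\|\Xi\|_{\rm op}\le\sqrt{\pi/2}\cdot2\sqrt m<3\sqrt m$.

Greedily form $\lfloor\phi/2\rfloor$ disjoint groups of indices, each with $\sum\|a_i\|^2\in[s^2,2s^2]$. Let $v_l$ be the sum of $\varepsilon_ia_i$ over group $l$. These vectors are orthogonal. Their norms are at least $s$ and do not depend on the signs. The contraction principle for random signs, applied with $\gamma$ fixed, gives

$$\mathrm E_\varepsilon\mathrm E_\gamma\Big\|\sum_l\gamma_l\frac{v_l}{\|v_l\|}\Big\|_{\mathcal X}\le\frac3s\,\mathrm E\max_l|\gamma_l|\le\frac bs .$$

Fix signs for which the expectation over $\gamma$ is at most $b/s$, and let $E$ be the span of the $v_l$. ∎

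*Proof of Theorem 3.* Each effective dimension is continuous and nonincreasing. It tends to $d$ at scale $0$ and to $0$ at scale $\infty$. Hence there are $s,t$ with $st=\epsilon$ and $\phi_{\mathcal X}(s)=\phi_{\mathcal Y}(t)$. By monotonicity, this common value is $\Phi=\Phi(\epsilon)$.

For the upper bound, note that $\phi_{\mathcal X}(s)\le R_{\mathcal X}^2/s^2$, and likewise for $\mathcal Y$. As in the proof of Theorem 1, we may pass to a pair that satisfies Eq. (7) and has both effective dimensions at most $\Phi+1$. Part 1 of Lemma 6 and Eq. (4) then give $N_*(\epsilon)\le C\Lambda^2(\Phi+1)$.

For the lower bound, return to the original pair and put $a=10^5b$. The definition of $\phi$ gives $\phi_{\mathcal X}(as)\ge\Phi/a^2$ and $\phi_{\mathcal Y}(at)\ge\Phi/a^2$. Part 2 of Lemma 6 supplies subspaces of dimension at least $\lfloor\Phi/(2a^2)\rfloor$ that satisfy the Gaussian bounds of Theorem 2 at scales $10^5s$ and $10^5t$. The resulting accuracy threshold is $10\epsilon$.

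By Theorem 2, an algorithm that solves every instance with $N$ projections must have $102(N+1)>\Phi/(2a^2)$. Since $a^2=O(\ln(2d))$, the lower bound follows. ∎
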